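\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Equivalent Gaussian Models for Nonsmooth Log-Concave Densities:
Covariance Bounds for Scalar Penalties and Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many robust, sparse and constrained estimators correspond to a posterior density built from $m$ scalar convex penalties and linear inequalities. The Hessian of its negative logarithm may vanish almost everywhere, so the usual curvature bounds say nothing about the posterior covariance. We replace each penalty and each inequality by a quadratic, with a weight determined by the one-dimensional posterior law of its own residual. We prove that the true covariance is at most
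\[
K(m)=\exp\big(O((\log\log m)^2)\big)=m^{o(1)}
\]
times the covariance of this Gaussian model, in the positive semidefinite order. This holds for every design and every data set for which the posterior is proper. The bound is one-sided, and some dependence on $m$ is necessary.

The main step concerns polytopes. In isotropic position, the second moment matrix of the surface area measure of a polytope with $m$ facets, divided by its volume, has norm at most $K(m)$. For Kalman smoothing with scalar piecewise linear quadratic penalties, we obtain a block tridiagonal precision matrix that bounds the posterior variance of every linear functional of the trajectory. For uniformly random real-valued Lipschitz functions on a discrete torus of fixed dimension $d\ge2$, we obtain a variance that is subpolynomial in the side length.
\end{abstract}

\section{Introduction}

Let $x\in\R^n$ be an unknown vector, related to a known vector $\mu$ and to data $z$ by
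\begin{equation}\label{model}
\mu=Gx+w,\qquad z=Hx+v ,
\end{equation}
where $w$ and $v$ are independent, with covariances $Q$ and $R$. For Gaussian noise, least squares yields both an estimate and its error covariance
\begin{equation}\label{gauss}
\big(G\T Q^{-1}G+H\T R^{-1}H\big)^{-1}.
\end{equation}
Aravkin, Burke and Pillonetto \cite{ABP} replaced the squares by piecewise linear quadratic (PLQ) penalties, such as the $\ell_1$, Huber and Vapnik losses. They showed how to build true noise densities from scalar penalties, and how to compute the posterior mode by an interior point method whose iterations have the cost of a Kalman smoother. This extends the estimate but leaves \eqref{gauss} without a counterpart. The posterior is log-concave, yet the Hessian of its negative logarithm can be zero away from the kinks. Both the Laplace approximation and the Brascamp--Lieb inequality \cite{BL} are then uninformative.

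A classical engineering remedy is statistical linearization \cite{Booton}, which replaces a nonlinear force by its linear regression on the input. For a penalty $\rho$ on a residual $s$, this gives a quadratic of weight $\Cov(\rho'(s),s)/\Var(s)$. Expectation propagation \cite{Minka} uses the same weight, evaluated under an approximate marginal. Error bounds such as those of \cite{DB} require smooth, strongly convex penalties.

We show that these weights, evaluated under the true marginals, always give a valid error bound. If $P$ is the resulting precision matrix and $\Sigma$ is the posterior covariance, then
\begin{equation}\label{intro}
\Sigma\preceq m^{o(1)}P^{-1},
\end{equation}
where $m$ counts the scalar convex penalties and linear inequalities. No smoothness, strong convexity, sparsity or conditioning is assumed, and the data need not come from the model. Thus $m$ one-dimensional statistics control the variance in every direction.

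Two special cases connect \eqref{intro} to other questions. For the uniform law on a polytope, it compares the isotropic position with Petty's position of minimal surface area \cite{Petty,GP}. For general convex bodies the latter need not even be an $M$-position \cite{MPS}; see \cite{BBN} for recent isoperimetric bounds for polytopes. For penalties on the edges of a graph, \eqref{intro} bounds the fluctuations of a random surface by an effective resistance. Such bounds go back to Brascamp, Lieb and Lebowitz \cite{BLL}. Magazinov and Peled \cite{MP} obtained sharp orders on lattices when $\rho''>0$ almost everywhere. That hypothesis excludes a pure box constraint on the increments, for which we know of no earlier subpolynomial upper bound.

The proof uses Eldan's stochastic localization \cite{Eldan}, together with the coupling of two localizations by one Brownian motion \cite{Eldan,KLpar}. We also borrow the ideas of steering the barycenter \cite{EMZ} and of removing a few directions from the driving noise \cite{EKZ}. The new ingredient is a control that moves the constraints during localization, so that the pressures on them do not respond to selected directions of the noise. Pr\'ekopa's theorem bounds the cost of this control by the number of selected directions. This yields an inequality that can be fed back into itself.

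The paper is organized as follows. Section~\ref{s:main} defines the equivalent Gaussian model and states the main theorem. Section~\ref{s:walls} treats constraints, and Section~\ref{s:kinks} reduces penalties to constraints. Section~\ref{s:kalman} applies the result to Kalman smoothing and to random fields. Section~\ref{s:concl} concludes. The longer proofs are in the Appendix.

\section{Equivalent Gaussian Models}\label{s:main}

\subsection{Preliminaries}

The letters $c,C$ denote positive universal constants that may change from line to line. We put
\[
\ell=\log(m+16),\qquad K(m)=\exp\big(C(\log\ell)^2\big),
\]
where $C$ may again be enlarged. A law is \emph{isotropic} if it has mean zero and identity covariance. We use the following facts; see \cite{BGVV,BL} for the first three.
\begin{itemize}
\item[(F1)] (Pr\'ekopa) Marginals of log-concave functions are log-concave.
\item[(F2)] An isotropic log-concave density in dimension one or two is at most $Ce^{-c|z|}$. In dimension one, such a density $q$ satisfies $c\min\{\Pr(s<b),\Pr(s>b)\}\le q(b)\le1$. A nonnegative log-concave variable has standard deviation at most its mean. A log-concave density on $\R^n$ is, at its mean, at least $e^{-n}$ times its supremum.
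\item[(F3)] (Brascamp--Lieb) If $V(x)-\frac12x\T\Gamma x$ is convex and $\Gamma\succ0$, the density proportional to $e^{-V}$ has covariance at most $\Gamma^{-1}$.
\item[(F4)] (Klartag \cite{Klartag}) An isotropic log-concave law on $\R^n$ satisfies $\Var f\le C\log(2n)\,\E|\nabla f|^2$.
\end{itemize}
The logarithm in (F4) has recently been removed, see \cite{BKL}. We do not need this improvement.

\subsection{Weights and the main theorem}

Let $s_i(x)=a_i\T x-b_i$, with $a_i\ne0$, for $i=1,\dots,m$. We consider probability densities
\begin{equation}\label{post}
\pi(x)\propto\exp\Big(-\sum_{i\le m_1}\rho_i(s_i(x))\Big)\prod_{i>m_1}\one\{s_i(x)\ge0\},
\end{equation}
where each $\rho_i:\R\to\R$ is convex and no constraint hyperplane is listed twice. Integrability forces $n\le m$. Write $\Sigma$ for the covariance of $\pi$, and $q_i$ and $\sigma_i^2$ for the density and variance of $s_i$ under $\pi$.

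\begin{definition}[Equivalent Gaussian model]
The equivalent precision of \eqref{post} is $P=\sum_iw_ia_ia_i\T$, where
\[
w_i=\frac{\Cov_\pi(\rho_i'(s_i),s_i)}{\sigma_i^2}\quad(i\le m_1),\qquad
w_i=\frac{q_i(0+)\,\E_\pi s_i}{\sigma_i^2}\quad(i>m_1).
\]
\end{definition}

\begin{remark}[scalar examples]
For $\rho(s)=s^2/2$ the weight is $1$, so \eqref{gauss} is recovered. For the $\ell_1$, Huber and Vapnik losses, the weight is the regression slope on $s$ of $\operatorname{sign}(s)$, of $s$ clipped to $[-\kappa,\kappa]$, and of $\operatorname{sign}(s)\one\{|s|>\epsilon\}$, respectively. We call $q_i(0+)$ the \emph{pressure} on constraint $i$.
\end{remark}

\begin{theorem}[Covariance bound]\label{t:main}
For every probability density \eqref{post}, the matrix $P$ is positive definite, $\tr(P\Sigma)=n$, and
\[
\Sigma\preceq K(m)\,P^{-1}.
\]
Moreover, $\Var_\pi f\le K(m)\,\E_\pi[\nabla f\T P^{-1}\nabla f]$ for every locally Lipschitz $f\in L^2(\pi)$.
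\end{theorem}

The trace identity is an integration by parts, and by itself gives only $\Sigma\preceq nP^{-1}$. The next remark shows which features of the theorem cannot be changed.

\begin{remark}[limits of the result]\label{r:limits}\leavevmode
\begin{enumerate}
\item \emph{The factor must depend on $m$.} Take the density proportional to $e^{-y}$ on the cone $\{(y,u)\in\R\times\R^{n-1}:|u|\le y\}$. It has covariance $nI$. Each residual $y-e\T u$, $|e|=1$, has mean $n$ and variance $2n$, and the total pressure is $1$. Along polyhedral approximations of the cone, $P_{yy}\to1/2$. Hence the best factor is at least $n/2$ in the limit.
\item \emph{The averaged Hessian cannot replace $P$.} On $\R$, take $k$ copies of each of the hinge losses $(-x)_+$ and $(x-1)_+$. The variance tends to $1/12$, while the expected second derivative of the total penalty is asymptotic to $2k$.
\item \emph{There is no general converse.} Take the density proportional to $e^{-u_1-\dots-u_k}$ on $\{u_j\pm y/k\ge0\}$. Then $\Var y=2$, but $P_{yy}=O(1/k)$.
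\end{enumerate}
For unconstrained models with finite PLQ penalties, suppose that $\int q_i\,d\rho_i'\le\beta w_i$ for all $i$. Then the Cram\'er--Rao inequality does supply the converse $\Sigma\succeq\beta^{-1}P^{-1}$.
\end{remark}

\section{Constraints and Their Pressures}\label{s:walls}

The core of Theorem~\ref{t:main} is a statement about constraints alone. Here the density may be any log-concave function.

\begin{theorem}[Pressure bound]\label{t:walls}
Let $\pi$ be a log-concave probability density with covariance $\Sigma$. Suppose that $s_1,\dots,s_m$ are nonnegative on its support and vanish on distinct hyperplanes. Then
\[
\sum_{i=1}^m\frac{q_i(0+)}{\sigma_i}\,a_ia_i\T\preceq K(m)\,\Sigma^{-1}.
\]
\end{theorem}

The proof requires a relaxed notion of pressure. Call a log-concave density \emph{regular} if it has compact support and remains log-concave after multiplication by $e^{\epsilon|x|^2}$ for some $\epsilon>0$.

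\begin{definition}[Slack]
Let $s_1,\dots,s_m$ be nonnegative on the support of $\pi$. A vector $\nu\in\R^m_+$ has \emph{slack} $\Delta$ if
\[
\pi(s_i\ge\tau_i\text{ for all }i)\le\exp(\Delta-\nu\T\tau)\qquad\text{for all }\tau\in\R_+^m .
\]
Its unit normals, masses and total mass are $u_i=\Sigma^{1/2}a_i/\sigma_i$, $\mu_i=\nu_i\sigma_i$ and $T=\sum_i\mu_i$.
\end{definition}

The true pressures have slack zero, as shown in Section~\ref{a:walls}. Setting some entries of $\nu$ to zero preserves the slack.

Fix $m$, and let $L=C\ell$ with $C$ sufficiently large. We say that $\mathcal S(M,\gamma)$ holds if
\begin{equation}\label{S}
\sum_i\mu_i|\Pi u_i|\le\sqrt{MTr}+L\Delta+\gamma T
\end{equation}
for every regular $\pi$ in dimension $n\le m$, all $s_1,\dots,s_m$ nonnegative on its support, every $\nu$ with slack $\Delta\ge1$, and every orthogonal projection $\Pi$ of rank $r$. Clearly $\mathcal S(1,1)$ holds.

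\begin{proposition}[Squaring the error]\label{p:square}
If $M\ge1$ and $m^{-1/2}\le\gamma\le1$, then $\mathcal S(M,\gamma)$ implies $\mathcal S(\ell^{C}M,\gamma^2/2)$.
\end{proposition}

After $O(\log\ell)$ applications the last term of \eqref{S} is negligible. This accounts for the form of $K(m)$.

\begin{corollary}[Polytopes]
Let a polytope in $\R^n$ have volume $V>0$ and $m$ facets, with unit normals $a_i$, areas $S_i$ and total area $S$. Let $\Sigma$ be the covariance of its uniform law.
\begin{enumerate}
\item[(i)] If $\Sigma=I$, then $V^{-1}\sum_iS_ia_ia_i\T\preceq K(m)I$.
\item[(ii)] If the polytope has the least surface area among its affine images of the same volume, then
\[
\frac c\ell\cdot\frac{nV}{S}\le\|\Sigma\|^{1/2}\le K(m)\,\frac{nV}{S}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Here $q_i(0+)=S_i/V$, which gives (i). In (ii), Petty's criterion \cite{Petty,GP} says that $\sum_iS_ia_ia_i\T=(S/n)I$. For the upper bound, test Theorem~\ref{t:walls} on a top eigenvector of $\Sigma$ and use $\sigma_i\le\|\Sigma\|^{1/2}$. For the lower bound, use $\sum_iq_i(0+)\E s_i=n$. By (F2), the facets with $\E s_i>C\ell\sigma_i$ contribute at most $1/2$ to this sum.
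\end{proof}

\section{From Penalties to Constraints}\label{s:kinks}

Up to an affine term, a scalar convex penalty is a superposition of hinge losses. We convert some of these into constraints at random, while leaving the density unchanged on average. Each kink slides towards its less probable side. At a compensating rate, the density is conditioned on the more probable side. This is a localization scheme in the sense of \cite{CE}, similar to the negative fields scheme used there. Over a time $1/\ell$, the expected inverse covariance grows by at most a constant factor. Applying Theorem~\ref{t:walls} to the new constraints gives the following result.

\begin{theorem}[Penalty bound]\label{t:kinks}
Let $\pi\propto\exp(-V_0-\sum_{i=1}^m\rho_i(s_i))$ be a probability density on $\R^n$, $n\le m$, with covariance $\Sigma$. Suppose that $V_0:\R^n\to\R\cup\{+\infty\}$ and $\rho_i:\R\to\R$ are convex. Then
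\[
\sum_{i=1}^m\frac{\Cov_\pi(\rho_i'(s_i),s_i)}{\sigma_i^2}\,a_ia_i\T\preceq K(m)\,\Sigma^{-1}.
\]
\end{theorem}

\section{Kalman Smoothing and Random Fields}\label{s:kalman}

\subsection{Kalman smoothing with PLQ penalties}

Let $x_0$ be known, and let
\[
x_k=G_kx_{k-1}+w_k,\qquad z_k=H_kx_k+v_k,\qquad k=1,\dots,N .
\]
Stacking these equations gives \eqref{model}, with $G$ block bidiagonal and $H,Q,R$ block diagonal. Following the construction in \cite{ABP}, put a finite scalar convex penalty on each coordinate of $Q^{-1/2}(Gx-\mu)$ and of $R^{-1/2}(Hx-z)$. We also allow constraints $F_kx_k\ge f_k$, and write $F=\operatorname{diag}(F_k)$. Let $p$ bound the number of penalties and constraints per time step.

\begin{corollary}[Error covariance for PLQ smoothing]
Take any data for which the posterior is a proper density on the trajectory space. Let $W_w,W_v,W_c$ be the diagonal matrices of the weights of the process penalties, measurement penalties and constraints. Then
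\[
\Cov(x\mid z)\preceq K(Np)\Big(G\T Q^{-1/2}W_wQ^{-1/2}G+H\T R^{-1/2}W_vR^{-1/2}H+F\T W_cF\Big)^{-1}.
\]
Given the weights, the resulting bound on $\Var(\theta\T x\mid z)$ can be evaluated in $O(Np^3)$ operations for any $\theta$.
\end{corollary}

\begin{proof}
The matrix in parentheses is $P$. It is block tridiagonal, with blocks of order at most $p$.
\end{proof}

Each weight involves one scalar residual at one time. The bound nevertheless covers functionals of the whole trajectory, such as long-run averages. It requires neither stability nor observability.

\subsection{Penalties on the edges of a graph}

Suppose that the residuals are differences $x_u-x_v$ along the edges of a connected graph, up to signs and offsets, and that one vertex is pinned to zero. Then $P$ is a weighted Laplacian. Theorem~\ref{t:main} bounds $\Var(x_u-x_v)$, for any two vertices, by $K(m)$ times their effective resistance. On a symmetric graph, the trace identity determines the weights.

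\begin{corollary}[Random Lipschitz functions]
Let $d\ge2$ and $N\ge16$. Let $x$ be uniformly distributed among the real functions on $(\mathbb Z/N\mathbb Z)^d$ that vanish at the origin and change by at most $1$ along each edge. Then for every vertex $u$,
\[
\Var(x_u)\le\exp\big(C_d(\log\log N)^2\big).
\]
\end{corollary}

\begin{proof}
By symmetry, all edges have the same increment variance $\sigma^2\le1$ and the same total weight $w$. The trace identity reads $dN^dw\sigma^2=N^d-1$, so $w\ge1/(2d)$. With unit conductances, effective resistances on this torus are at most $C_d\log N$.
\end{proof}

For $d=2$, a lower bound of order $\log N$ at distant vertices is proved in \cite{MiP}.

\section{Conclusions}\label{s:concl}

For densities built from scalar convex penalties and linear constraints, statistical linearization overstates the posterior precision by at most a factor $m^{o(1)}$, in any direction and for any data. The equivalent precision has the sparsity pattern of the model, so the structure behind Kalman smoothing carries over to error bounds.

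The result is structural. The weights depend on posterior marginals, and we have not addressed their computation or the size of the universal constants. We do not know whether $K(m)$ can be reduced to a power of $\log m$.

\section{Appendix}

Throughout, $B=(m+16)^{C_0}$ for a large constant $C_0$, and $\eta=c/\ell^2$ with $c$ small in terms of $C_0$. We write $|\nu|=\sum_i\nu_i$ for pressure vectors, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Two lemmas}

Let $\pi$ be regular, let $W_t$ be a standard Brownian motion in $\R^n$, and let $U_t$ be a bounded adapted matrix process. Put $C_t=U_tU_t\T$. Stochastic localization \cite{Eldan} is the process
\[
\pi_t(x)\propto e^{\theta_t\T x-x\T\Gamma_tx/2}\pi(x),\qquad
d\theta_t=C_t\bar x_t\,dt+U_t\,dW_t,\qquad d\Gamma_t=C_t\,dt,
\]
started at $\theta_0=0$, $\Gamma_0=0$. Here $\bar x_t$ and $\Sigma_t$ are the mean and covariance of $\pi_t$. It\^o's formula gives $d\pi_t(x)=\pi_t(x)(x-\bar x_t)\T U_t\,dW_t$. Hence $\pi_t$ is a martingale, $d\bar x_t=\Sigma_tU_t\,dW_t$, the drift of $\Sigma_t$ is $-\Sigma_tC_t\Sigma_t$, and the drift of $\KL(\pi_t\|\pi)$ is $\frac12\tr(C_t\Sigma_t)$. The following estimate is standard.

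\begin{lemma}\label{l:stable}
Let $n\le m$. Suppose that $\Sigma_t^{1/2}C_t\Sigma_t^{1/2}\preceq4I$ as long as $\frac12\Sigma_0\preceq\Sigma_t\preceq2\Sigma_0$. Then $\Sigma_t$ leaves this range before time $\eta$ with probability at most $\eta/B^2$.
\end{lemma}

\begin{proof}
For an isotropic log-concave $X$ and a unit vector $e$, put $H_e=\E[(e\T X)XX\T]$. By (F4),
\[
\|H_e\|_F^2=\E[(e\T X)X\T H_eX]\le\sqrt{\Var(X\T H_eX)}\le C\sqrt\ell\,\|H_e\|_F .
\]
Third moments are symmetric, so $\sum_jH_{e_j}^2\preceq C\ell I$ for an orthonormal basis $(e_j)$. Normalize $\Sigma_0=I$. Before the exit, the martingale part of $\Sigma_t$ therefore has matrix quadratic variation at most $C\ell tI$, and the drift has norm at most $8$. The matrix Freedman inequality \cite{Tropp}, in its continuous-time form, bounds the exit probability by $2n\exp(-c'/(\eta\ell))$ for a universal $c'>0$.
\end{proof}

\begin{lemma}\label{l:count}
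If $\mathcal S(M,\gamma)$ holds, then in the setting of \eqref{S},
\[
\sum_i\mu_i|\Pi u_i|^2\le4\gamma^2T+32Mr\log(1/\gamma)+8L\Delta .
\]
\end{lemma}

\begin{proof}
Let $T_\delta$ be the total mass of the indices with $|\Pi u_i|\ge\delta$. For $\delta\ge2\gamma$, apply \eqref{S} to these indices alone. This gives $\delta T_\delta/2\le\sqrt{MT_\delta r}+L\Delta$, so $T_\delta\le16Mr/\delta^2+4L\Delta/\delta$. The sum to be bounded equals $\int_0^12\delta T_\delta\,d\delta$. Use $T_\delta\le T$ for $\delta<2\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:square}}

By affine invariance, assume $\Sigma=I$ and $|a_i|=1$, so that $u_i=a_i$ and $T=|\nu|$. Discard the indices with $\nu_i=0$. Put $\lambda=\ell^{C_1}M$, where $C_1$ is a large constant.

We construct a martingale $\nu_t$ of pressures, and a martingale $h_t$ which is the difference of two feasible points. The pairing of $\nu_t$ with $h_t$ is initially comparable to the left side of \eqref{S}. At the end it is bounded by the slack. The main task is to bound their covariation.

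\paragraph{Step 1: localization.}
Localize $\pi$ with $U_t=\Sigma_t^{-1/2}$. The process $\nu_t$, defined in Step 4, will be a positive continuous martingale started at $\nu$. Let $\zeta$ be the first of the following times:
\begin{itemize}
\item the time $t_1=6\log B$;
\item the time at which $|\nu_t|$ reaches $BT$;
\item the time at which, within some window $[j\eta,(j+1)\eta]$, the matrix $\Sigma_t$ leaves $[\frac12\Sigma_{j\eta},2\Sigma_{j\eta}]$.
\end{itemize}
All processes are stopped at $\zeta$. By Lemma~\ref{l:stable} and the maximal inequality, $\Pr(\zeta<t_1)\le2/B$.

For $\eta\le t\le\zeta$ we have $\Sigma_{t'}\preceq8\Sigma_t$ for $t'\in[t-\eta,t]$, and also $\Gamma_t\succeq\Gamma_\eta\succeq\frac\eta2I$. With (F3), this gives
\begin{equation}\label{gamma}
\Gamma_t\succeq\tfrac\eta8\Sigma_t^{-1},\qquad
\sigma_i(t):=(a_i\T\Sigma_ta_i)^{1/2}\le\sqrt{2/\eta}.
\end{equation}

\paragraph{Step 2: a second density.}
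Suppose $\zeta>\eta$, so that $\frac12I\preceq\Sigma_\eta\preceq2I$. Starting from $\pi_\eta$, run an auxiliary localization with an independent Brownian motion $\widetilde W$ and with $\widetilde U=\widetilde\Sigma^{-1}\Pi$. Stop it after time $\eta$ or at the exit time of Lemma~\ref{l:stable}, whichever comes first. Call the result $\widetilde\pi$. Its mean is $\bar x_\eta+2h$, where $2h$ is the stopped value of $\Pi\widetilde W$. Conditionally on the main process up to time $\eta$,
\begin{equation}\label{aux}
\E(-a_i\T h)_+\ge c\sqrt\eta\,|\Pi a_i|,\qquad \E\KL(\widetilde\pi\|\pi_\eta)\le2\eta r .
\end{equation}

Let $\Lambda^*$ be the convex conjugate of the logarithmic moment generating function of $\pi_\eta$, and put $g=\nabla\Lambda^*(\bar x_\eta+h)$. The density $\pi'_\eta\propto e^{g\T x}\pi_\eta$ has mean $\bar x_\eta+h$. By convexity, $\Lambda^*\ge0$ and the Gibbs variational principle,
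\[
g\T h\le\Lambda^*(\bar x_\eta+2h)-\Lambda^*(\bar x_\eta+h)\le\KL(\widetilde\pi\|\pi_\eta).
\]

For $t\ge\eta$, localize $\pi'_\eta$ with the same $U_t$ and $W_t$ as $\pi_t$. Denote its mean and covariance by $\bar x_t'$ and $\Sigma_t'$. Put
\[
h_t=\bar x_t'-\bar x_t,\qquad D_t=\Sigma_t^{-1/2}(\Sigma_t'-\Sigma_t)\Sigma_t^{-1/2}.
\]
Then $\pi_t'\propto e^{g_t\T x}\pi_t$, with
\[
dg_t=C_th_t\,dt,\qquad dh_t=\Sigma_t^{1/2}D_t\,dW_t .
\]
Consider $e_t=g_t\T h_t-h_t\T\Gamma_th_t$. By (F3), the logarithmic moment generating function of $\pi_t$ has Hessian at most $\Gamma_t^{-1}$. Co-coercivity of its gradient gives $e_t\ge0$. In It\^o's formula for $e_t$, the two terms $h_t\T C_th_t$ cancel. The drift is therefore
\[
-\tr\big(\Sigma_t^{1/2}\Gamma_t\Sigma_t^{1/2}D_t^2\big)\le-\tfrac\eta8\|D_t\|_F^2 .
\]
Since $e_\eta\le g\T h$, \eqref{aux} yields
\begin{equation}\label{energy}
\E\int_{\eta\wedge\zeta}^\zeta\|D_t\|_F^2\,dt\le16r .
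\end{equation}

\paragraph{Step 3: a smooth version of the slack.}
For a large parameter $\kappa$ and $\tau\in\R^m$, define
\[
\chi_\tau(x)=\exp\Big(-\sum_ie^{\kappa(\tau_i-s_i(x))}\Big),\qquad
\Phi_t(\tau)=-\log\E_{\pi_t}\chi_\tau,\qquad
\Psi_t=\max_\tau\,[\nu_t\T\tau-\Phi_t(\tau)].
\]
The function $\Phi_t$ is smooth and nonnegative, and it grows superlinearly as $\max_i\tau_i\to\infty$. By regularity, $-\log(\chi_\tau(x)\pi_t(x))$ is locally strongly convex in $(\tau,x)$. Hence $\nabla^2\Phi_t\succ0$, by (F1). As $\nu_t>0$, the maximizer $\tau_t$ exists, is unique, and depends smoothly on $(\nu_t,\theta_t,\Gamma_t)$.

Put $\delta=\kappa^{-1/2}$. With inequalities and shifts understood coordinatewise,
\[
\exp(-me^{-\kappa\delta})\,\one\{s\ge\tau+\delta\}\le\chi_\tau\le\one\{s\ge\tau-\delta\}+\exp(-e^{\kappa\delta}).
\]
Take $\kappa$ large. Since $|\nu_t|\le BT$, the left inequality shows that $\nu_t$ has slack $\Psi_t+1$ for $\pi_t$. In particular $\Psi_t\ge-1$. The right inequality shows that $\Psi_0\le\Delta+1$. (Those $\tau$ with a coordinate exceeding $1+\max_i\sup_{\operatorname{supp}\pi}s_i$ are handled by the doubly exponential decay of $\chi_\tau$.) Thus $\Delta_t:=\Psi_t+2$ is a bounded process, and
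\begin{equation}\label{slack}
\nu_t\text{ has slack }\Delta_t\ge1\text{ for }\pi_t,\qquad \Delta_0\le4\Delta .
\end{equation}

Let $\mathcal H=\nabla^2\Phi_t(\tau_t)$. Let $\mathcal N$ be the $m\times n$ derivative of $\nabla\Phi_t$ with respect to $\theta_t$, evaluated at $\tau_t$. By (F1), the function
\[
(\tau,\theta)\mapsto-\log\int\chi_\tau(x)\exp\Big(-\tfrac12(x-\Gamma_t^{-1}\theta)\T\Gamma_t(x-\Gamma_t^{-1}\theta)\Big)\pi(x)\,dx
\]
is convex. Its Hessian has $\tau\tau$ block $\mathcal H$, mixed block $\mathcal N$, and $\theta\theta$ block at most $\Gamma_t^{-1}$. Taking a Schur complement gives
\begin{equation}\label{schur}
\mathcal N\T\mathcal H^{-1}\mathcal N\preceq\Gamma_t^{-1}.
\end{equation}

\paragraph{Step 4: the controlled pressures.}
Let $u_i(t)$ and $\mu_i(t)$ be the unit normals and masses of $\nu_t$ under $\pi_t$. Put $A_t=\sum_i\mu_i(t)u_i(t)u_i(t)\T$, and split
\[
A_t^{1/2}=A_t'+A_t'',\qquad A_t''=(A_t^{1/2}-\sqrt\lambda\,I)_+ .
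\]
Then $\|A_t'\|\le\sqrt\lambda$, and the rank $k_t$ of $A_t''$ is the number of eigenvalues of $A_t$ above $\lambda$.

Fix $\epsilon>0$. Set $S_t=I$ for $t<\eta$, and afterwards set
\[
S_t=\big(I+\epsilon^{-1}D_t(A_t'')^2D_t\big)^{-1}.
\]
Then $0\preceq S_t\preceq I$, the rank of $I-S_t$ is at most $k_t$, and $\|S_tD_tA_t''\|\le\sqrt\epsilon$. Define
\begin{equation}\label{nu}
d\nu_t=\mathcal N\,\Sigma_t^{-1/2}S_t\,dW_t .
\end{equation}
On each of the two time intervals, the coefficients of the joint system are locally Lipschitz. Under the density proportional to $\chi_{\tau_t}\pi_t$, the positive function $\kappa e^{\kappa(\tau_{t,i}-s_i)}$ has mean $\nu_{t,i}$. Its covariance with $x$ is row $i$ of $\mathcal N$. That row therefore has norm at most $\nu_{t,i}$ times the diameter of the support. So the solution exists up to $\zeta$, and $\nu_t$ is a positive martingale.

Let $N_i$ be row $i$ of the coefficient in \eqref{nu}. The process $\sum_i\nu_{t,i}\log(\nu_{t,i}/T)$ has drift $\frac12\sum_i|N_i|^2/\nu_{t,i}$. It starts at no less than $-T\log m$ and ends at no more than $|\nu_\zeta|\log B$. Hence
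\begin{equation}\label{entropy}
\E\int_0^\zeta\sum_i\frac{|N_i|^2}{\nu_{t,i}}\,dt\le C\ell T .
\end{equation}

\paragraph{Step 5: the cost of the control.}
For fixed $\tau$, the process $\nu_t\T\tau-\Phi_t(\tau)$ is a martingale plus the logarithm of a martingale. Its drift is thus nonpositive. Its gradient in $\tau$ has martingale part $-\mathcal N\Sigma_t^{-1/2}(I-S_t)\,dW_t$. It\^o's formula for the maximum adds one half of the trace of $\mathcal H^{-1}$ times the quadratic variation of this gradient. By \eqref{schur} and \eqref{gamma}, the drift of $\Delta_t$ is nonpositive before time $\eta$, and afterwards is at most
\[
\tfrac12\tr\big[(I-S_t)\Sigma_t^{-1/2}\Gamma_t^{-1}\Sigma_t^{-1/2}(I-S_t)\big]\le4k_t/\eta .
\]

We now use the hypothesis $\mathcal S(M,\gamma)$. Apply Lemma~\ref{l:count} to $(\pi_t,\nu_t,\Delta_t)$ and the projection onto the range of $A_t''$. This gives
\[
\lambda k_t\le4\gamma^2\sqrt{2/\eta}\,|\nu_t|+32M\ell k_t+8L\Delta_t .
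\]
For large $C_1$, the middle term is at most $\lambda k_t/2$, and $64Lt_1/(\eta\lambda)\le1/2$. Gr\"onwall's inequality and \eqref{slack} then give
\begin{equation}\label{cost}
\E\Delta_\zeta\le8\Delta+C\ell^4\gamma^2T/\lambda .
\end{equation}

\paragraph{Step 6: the final position.}
Put $Z=\sum_i\nu_{\zeta,i}s_i(\bar x_\zeta)$. By log-concavity and (F2), the set $\frac12(\bar x_\zeta+\operatorname{supp}\pi)$ has $\pi_\zeta$-measure at least $e^{-Cn}$. On this set $s\ge s(\bar x_\zeta)/2$. The definition of slack therefore gives $Z\le2\Delta_\zeta+Cn$ in every case.

The stopped process $e^t\Sigma_t$ is a martingale. So, outside an event of probability $3/B$, we have $\zeta=t_1$ and $\|\Sigma_\zeta\|\le B^{-4}$. In that case Chebyshev's inequality shows that $s\ge(s(\bar x_\zeta)-1/B)_+$ has $\pi_\zeta$-probability at least $1/2$. Hence $Z\le\Delta_\zeta+1+|\nu_\zeta|/B$. Altogether,
\begin{equation}\label{end}
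\E Z\le2\E\Delta_\zeta+C+T/B .
\end{equation}

\paragraph{Step 7: the covariation.}
On $\{\zeta>\eta\}$, let $\mathcal I=\{i:a_i\T h_\eta<0\}$ and
\[
J_t=-\sum_{i\in\mathcal I}\nu_{t,i}\,a_i\T h_t .
\]
On $\{\zeta\le\eta\}$, set $J=0$. Since $s_i(\bar x_\zeta')\ge0$, we have $J_\zeta\le Z$.

On $\{\zeta\le\eta\}$, (F2) gives $s_i(\bar x_\zeta)\ge\sigma_i(\zeta)\ge1/2$, so $|\nu_\zeta|\le2Z$. By \eqref{aux} and the martingale property of $\nu_t$,
\begin{equation}\label{start}
\E J_\eta\ge c\sqrt\eta\,\Big(\sum_i\nu_i|\Pi a_i|-2\E Z\Big).
\end{equation}

Write the matrix with columns $\sqrt{\mu_i(t)}\,u_i(t)$ as $A_t^{1/2}O$, with $\|O\|\le1$. Let $Y$ be obtained from $\mathcal N\Sigma_t^{-1/2}$ by multiplying row $i$ by $\one\{i\in\mathcal I\}\,\sigma_i(t)/\sqrt{\mu_i(t)}$. The drift of $J_t$ is
\[
-\tr(D_tA_t^{1/2}OYS_t)=-\tr(D_tA_t'OYS_t)-\tr(S_tD_tA_t''OY).
\]
Up to time $\zeta$, the matrix $Y$ is bounded independently of $\epsilon$. The last trace is therefore $O(\sqrt\epsilon)$. The first is at most $\sqrt\lambda\,\|D_t\|_F\|YS_t\|_F$ in absolute value, and by \eqref{gamma},
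\[
\|YS_t\|_F^2\le\sqrt{2/\eta}\,\sum_i|N_i|^2/\nu_{t,i}.
\]
Cauchy--Schwarz, \eqref{energy} and \eqref{entropy} now give
\[
\E J_\eta\le\E Z+C\ell\sqrt{\lambda Tr}+O(\sqrt\epsilon).
\]
Combine this with \eqref{cost}, \eqref{end} and \eqref{start}, and let $\epsilon\to0$. We obtain
\[
\sum_i\nu_i|\Pi a_i|\le C\ell^2\sqrt{\lambda Tr}+C\ell\Delta+C\ell^5\gamma^2T/\lambda+C\ell T/B .
\]
The constants here do not depend on $L$ or $C_1$. We may thus choose $L$ to exceed the coefficient of $\Delta$, and then choose $C_1$. Since $\gamma^2\ge1/m$, the last two terms sum to at most $\gamma^2T/2$ when $C_0$ and $C_1$ are large. \qed

\subsection{Proof of Theorem~\ref{t:walls}}\label{a:walls}

Put $p_i=q_i(0+)$. The claim is equivalent to
\[
\Var\Big(\sum_ic_i\sqrt{p_i/\sigma_i}\,s_i\Big)\le K(m)\sum_ic_i^2\qquad\text{for all }(c_i)\in\R^m .
\]
This involves only the law of $(s_i)$, so by (F1) we may assume $n\le m$. We may also assume that $\pi$ is regular: multiply it by $e^{-|x|^2/R}\one\{|x|\le R\}$, and note that covariances and pressures converge as $R\to\infty$.

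By (F1), the function $\tau\mapsto-\log\pi(s\ge\tau)$ is convex on $\R^m_+$, and it vanishes at $0$. The hyperplanes are distinct, so the events $\{s_i<\epsilon\tau_i\}$ have pairwise intersections of probability $o(\epsilon)$. The directional derivative at $0$ is therefore $p\T\tau$. By convexity, $p$ has slack $0$, and hence slack $1$. Its total mass is at most $m$, by (F2).

Start from $\mathcal S(1,1)$ and apply Proposition~\ref{p:square} until $\gamma<m^{-1/2}$. This takes $O(\log\ell)$ steps, and ends with $M\le K(m)$ and $\gamma\ge1/(2m)$. Lemma~\ref{l:count} with $r=1$ gives
\[
\sum_i\mu_iu_iu_i\T\preceq\big(4+32M\log(2m)+8L\big)I .
\]
This is the claim. \qed

\subsection{Proof of Theorem~\ref{t:kinks}}

We first record two consequences of the $L^2$ method behind the Brascamp--Lieb inequality.

\begin{lemma}\label{l:kinks}
Let $X\in\R^n$, $n\le m$, be isotropic and compactly supported, with density proportional to $\exp(-V_0-\sum_j\beta_j(y_j-d_j)_+)$. Here $V_0$ is convex, the sum is finite, $\beta_j>0$, and each $y_j$ is a nonconstant affine function of $x$. Put $I_j=\one\{y_j>d_j\}$, and suppose that $v_j=\Var I_j>0$. Let $f_j$ be the density of $y_j$ at $d_j$. Then, for every square integrable $\varphi$ and every unit vector $e$,
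\[
\sum_j\frac{\beta_j}{f_j}\Cov(\varphi,I_j)^2\le\Var\varphi,\qquad
\sum_j\frac{\beta_jv_j}{f_j}\,|\Cov(XX\T e,I_j)|^2\le C\ell .
\]
\end{lemma}

\begin{proof}
First let the negative log density $V$ be smooth. A centered function $F$ is an $L^2$ limit of functions $\nabla V\T\xi-\operatorname{div}\xi$, where $\xi$ is a smooth compactly supported gradient field \cite{CFM}. Bochner's identity and (F4) give, in the limit,
\[
\Var F=\E[\xi\T\nabla F],\qquad\E[\xi\T\nabla^2V\xi]\le\Var F,\qquad\E|\xi|^2\le C\ell\Var F .
\]
Replace $I_j$ by a smooth increasing step $\iota_j(y_j)$, and the corresponding hinge by a primitive of $\iota_j$. Then $\nabla^2V\succeq\sum_j\beta_j\iota_j'\nabla y_j\nabla y_j\T$.

Take $F=\sum_j(\iota_j-\E\iota_j)\phi_j$ with $\phi_j$ affine. Bound the terms of $\nabla F$ that contain $\iota_j'$ by the second relation above, and the other terms by the third. Remove the smoothing of $V_0$, and then that of the steps. This gives
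\begin{equation}\label{hor}
\sqrt{\Var F}\le\Big(\sum_j\frac{f_j}{\beta_j}\E[\phi_j^2\mid y_j=d_j]\Big)^{1/2}
+\Big(C\ell\,\E\Big|\sum_j(I_j-\E I_j)\nabla\phi_j\Big|^2\Big)^{1/2}.
\end{equation}
For constants $\phi_j=c_j$, this reads $\Var(\sum_jc_jI_j)\le\sum_jc_j^2f_j/\beta_j$. The first claim is its dual.

Now take $\phi_j=c_j\T x$ with $c_j\in\R^n$. Applying (F2) to $(y_j,\phi_j)$ gives $\E[\phi_j^2\mid y_j=d_j]\le C|c_j|^2/v_j$. The last expectation in \eqref{hor} is at most $\sum_j|c_j|^2f_j/\beta_j$, by the constant case applied to each coordinate. Hence $\Var F\le C\ell\sum_j|c_j|^2f_j/(\beta_jv_j)$. Finally,
\[
\sum_jc_j\T\Cov(XX\T e,I_j)=\E[(e\T X)F]\le\sqrt{\Var F},
\]
and duality gives the second claim.
\end{proof}

\paragraph{Reduction to finitely many kinks.}
By (F1), $-\log q_i-\rho_i$ is convex. It follows that $(1+|s_i|)|\rho_i'(s_i)|$ is integrable. Both sides of the theorem are thus continuous under truncation to large balls. On a compact support, they are also continuous under piecewise linear approximation of the $\rho_i$.

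We may therefore assume that the support is compact, and that each $\rho_i$ is an affine function plus finitely many hinges $\beta_j(s_i-d_j)_+$. Write $j\in i$ and $y_j=s_i$ for these hinges. Our bounds will not depend on their number. Normalize so that $\pi$ is isotropic, $\E s_i=0$ and $|a_i|=1$.

\paragraph{The process.}
Let $\alpha_j$, $v_j=\alpha_j(1-\alpha_j)$ and $f_j$ be the mean of $I_j$, its variance, and the density of $y_j$ at $d_j$, all under the current law $\pi_t$. Fix a continuous function $\psi:[0,1]\to[0,1]$ with $\psi(\alpha)+\psi(1-\alpha)=1$ and $\psi=0$ on $[\frac34,1]$. Define the speeds
\[
\omega_j^+=\psi(\alpha_j)v_j/f_j,\qquad\omega_j^-=\psi(1-\alpha_j)v_j/f_j,
\]
and set them to zero when $v_j=0$. They are bounded, by (F2), and continuous in the kink positions. The process evolves by three rules.
\begin{itemize}
\item Between jumps, $\dot d_j=\omega_j^+-\omega_j^-$.
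\item At rate $\beta_j\omega_j^+(1-\alpha_j)$, condition the density on $\{y_j\le d_j\}$.
\item At rate $\beta_j\omega_j^-\alpha_j$, condition the density on $\{y_j\ge d_j\}$.
\end{itemize}
Each kink jumps at most once, and $\pi_t$ stays log-concave. Between jumps,
\[
\partial_t\log\pi_t=\sum_j\beta_j\dot d_j(I_j-\alpha_j).
\]
This cancels the expected effect of the jumps, so $\pi_t(x)$ is a martingale. Every jump conditions on an event of probability at least $1/4$. The total jump rate of kink $j$ is at most $\beta_jv_j/f_j$. We run the process until time $t_0=1/\ell$.

\paragraph{The inverse covariance.}
Use coordinates in which the current law is isotropic. A jump of kink $j$ changes the mean by $\delta=z\Cov(X,I_j)$ and the covariance by $E=z\Cov(XX\T,I_j)-\delta\delta\T$, where $|z|\le4$. By (F2), $I+E\succeq cI$, so $(I+E)^{-1}\preceq I-E+CE^2$.

Second moments are martingales. Hence the generator applied to the covariance is minus the sum of $\delta\delta\T$ weighted by the rates. By Lemma~\ref{l:kinks}, this weighted sum is at most $CI$, and the weighted sum of $E^2$ is at most $C\ell I$. So the generator applied to $\Sigma_t^{-1}$ is at most $C\ell\,\Sigma_t^{-1}$, and
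\begin{equation}\label{inv}
\E\,\Sigma_{t_0}^{-1}\preceq CI .
\end{equation}

\paragraph{The pressure created.}
The drift of $\alpha_j$ is $-f_j\dot d_j$, which is at most $v_j$ in absolute value. By Lemma~\ref{l:kinks} with $\varphi=I_j$, the squared jumps of $\alpha_j$ accumulate at rate at most $4v_j$. Therefore $\E v_j(t)\ge e^{-5t}v_j(0)$.

A jump of kink $j$ creates a constraint, whose pressure is $f_j$ divided by the probability of the conditioning event. So kink $j$ creates pressure at the expected rate $\beta_jf_j(\omega_j^++\omega_j^-)=\beta_jv_j$. Once created, the pressure on a constraint is a martingale, since it is linear in the density. Let $p_i$ be the total pressure at time $t_0$ on the constraints created from $\rho_i$. Then
\begin{equation}\label{gain}
\E p_i\ge\frac c\ell\sum_{j\in i}\beta_jv_j(0).
\end{equation}

Each new hyperplane cuts the interior of the current support, so the new hyperplanes are distinct. For each $i$, at most two of them carry pressure. Theorem~\ref{t:walls} and \eqref{inv} give
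\[
\E\sum_i\frac{p_i}{\sigma_i(t_0)}\,a_ia_i\T\preceq CK(2m)I .
\]
The martingale property and the exponential tails of $s_i$ give $\Pr(\sigma_i(t_0)>C\ell)\le1/m$. Also $p_i\le2/\sigma_i(t_0)$, by (F2). Combining these facts with \eqref{gain}, and enlarging $K$, we get
\begin{equation}\label{abs}
\sum_i\Big(\sum_{j\in i}\beta_jv_j(0)\Big)a_ia_i\T\preceq K(m)I .
\end{equation}

\paragraph{The weights.}
Under $\pi$ we have $\Cov(\rho_i'(s_i),s_i)=\sum_{j\in i}\beta_j\Cov(s_i,I_j)$. Put $d_*=C\ell$. If $|d_j|\le d_*$, then (F2) gives $\Cov(s_i,I_j)\le C\ell v_j(0)$.

For the remaining kinks, let $\phi=-\log q_i$. Since $\phi-\rho_i$ is convex and $d_*$ lies beyond the mode, the kinks with $d_j>d_*$ contribute at most
\[
\E[s_i\phi'(s_i);\,s_i>d_*]\le d_*q_i(d_*)+\Pr(s_i>d_*)\le1/m .
\]
The same holds on the negative side. Since $\sum_ia_ia_i\T\preceq mI$, the theorem follows from \eqref{abs}. \qed

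\subsection{Proof of Theorem~\ref{t:main}}

Apply Theorem~\ref{t:kinks} to the penalties, placing the constraints in $V_0$ and taking $\rho_i=0$ for $i>m_1$. For a constraint, (F2) gives $q_i(0+)\sigma_i\le Ce^{-c\E s_i/\sigma_i}$, and so
\[
w_i\le C\ell\,\frac{q_i(0+)}{\sigma_i}+\frac1{m\sigma_i^2}.
\]
Since $a_ia_i\T/\sigma_i^2\preceq\Sigma^{-1}$, Theorem~\ref{t:walls} bounds the contribution of the constraints. Hence $P\preceq K(m)\Sigma^{-1}$.

The divergence theorem, applied to $(x-\E x)\pi(x)$ on the feasible polyhedron, gives
\[
n=\sum_{i\le m_1}\Cov(\rho_i'(s_i),s_i)+\sum_{i>m_1}q_i(0+)\E s_i=\tr(P\Sigma).
\]

Suppose that $Ph=0$ with $h\ne0$. Then every penalty with $a_i\T h\ne0$ is affine on the support, and no constraint with $a_i\T h\ne0$ defines a facet. So the support is invariant along $h$, and $\log\pi$ is affine in that direction. This contradicts integrability. Thus $P\succ0$ and $\Sigma\preceq K(m)P^{-1}$. The Poincar\'e inequality follows from (F4), after enlarging $K$. \qed

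\end{document}
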